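# Saturation of hierarchical training by composition with scalar blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feischl, Rieder and Zehetgruber observed exponential convergence for the target $x-x^2$ when a network on $[0,1]$ is grown by the rule $F\mapsto\alpha F\circ g+r$, with small scalar networks $g$ and $r$. We study how far this extends when all weights may be chosen freely. After $n$ steps, the best uniform error has exact order $n^{-3}$ for every non-quadratic $C^3$ target. In $L^p$, $1\le p<\infty$, a target $f\in C^4$ admits exponential convergence precisely if it is a quadratic or a logarithm plus an affine function. Every other such target has error at least $cn^{-6}$. For these targets the exact order is $n^{-4}$ if $f''$ has only simple zeros and the hidden slopes are polynomially bounded above and below on most inputs. The restriction on the slopes is necessary: if $f''$ has no zeros, unrestricted weights achieve $(n/\log n)^{-9/2}$.

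## 1. Introduction

An adaptive algorithm can only be as good as the approximations that its refinement rule is able to reach. For finite elements this limit is well understood. The polynomial degree fixes a saturation order, and only a few exceptional functions converge faster. Much less is known about rules that enlarge a neural network, since adding one layer can double the number of affine pieces.

Feischl, Rieder and Zehetgruber [7] analyze an algorithm that adds small networks to the current one, and they prove algebraic rates under stability assumptions. For deep networks [7, Section 5.2], they use the more powerful update

$$F_{\ell+1}=\alpha\,F_\ell\circ g+r, \tag{1.1}$$

where $g,r\colon\mathbb R\to\mathbb R$ have a fixed small architecture. In their experiments, this rule matches the exponential convergence of Yarotsky's approximation [17] of $x-x^2$. For $x^3-x^2$ they also obtain exponential convergence, but only after arranging several growing networks according to an algebraic identity for $x^3$. This raises the question whether better training could make (1.1) converge exponentially without such knowledge of the target.

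We show that it cannot. The rule saturates at a finite order, although it produces exponentially many pieces. The order and the exceptional functions depend on the norm. For the least-squares loss, the order also depends on how badly conditioned the network is allowed to be.

### 1.1. Contributions of this work

We call a network produced by $n$ steps of (1.1) a *chain* of length $n$. All targets are defined on $[0,1]$.

- For every non-quadratic $f\in C^3$, the best uniform error of chains has exact order $n^{-3}$, and the best error in the $H^1$ seminorm has exact order $n^{-2}$ (Theorem 3.2). Composition thus gains exactly one order over shallow networks.
- In $L^p$, $1\le p<\infty$, logarithms join the quadratics as exceptional targets. Every other $f\in C^4$ has error at least $cn^{-6}$ for all chains, and at least $cn^{-4}$ for well-conditioned chains (Theorem 4.4). The first bound carries over to the training loss on sufficiently many random points (Corollary 4.5).
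- Well-conditioned chains attain $n^{-4}$ if $f\in C^4$ and $f''$ has only simple zeros (Theorem 5.1). This covers $x^3-x^2$.
- General chains attain $(n/\log n)^{-9/2}$ if $f\in C^3$ and $f''$ has no zeros (Theorem 5.3). Hence good conditioning costs a power of $n$ even for $f(x)=e^x$.

The lower bounds hold for every training algorithm. The upper bounds construct weights, and we do not claim that the algorithm of [7] finds them. The exact $L^p$ order of general chains remains open.

### 1.2. Other approaches and related work

The standard lower bounds for an individual smooth target count affine pieces [15, 17]. For chains, they give only $e^{-Cn}$.

The closest results concern a fixed generator. He, Li and Xu [9] show that Yarotsky's sawtooth structure is limited to quadratics. Huang and Zhang [10] prove that if one piecewise linear generator supplies both the composition map and the added term, then every $C^3$ output is at most quadratic. Here, all blocks may depend on the layer and on the desired accuracy. Every continuous function can then be approximated, and the question becomes one of rates. To our knowledge, no algebraic lower bound was known in this setting. The sums of layer-dependent tent maps used for pretraining in [13] are also chains.

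In the terminology of [4], a chain has a collation channel but no source channel. General networks of fixed width do not saturate on analytic functions [5].

Our proofs borrow several ideas. Section 3 adapts the counting quasimorphisms of Brooks [2] and Epstein and Fujiwara [6]. Our programs resemble the collage systems of text compression [12], and charging an interval to its first cut is familiar from string attractors [11]. Lemma 4.2 uses the counting behind well-separated pair decompositions [3]. Section 5.1 builds on shift-and-add evaluation of logarithms [14], and Section 5.2 is inspired by bit extraction [1].

## 2. Notation and Definitions

Norms are taken on $[0,1]$, and $|E|$ is the Lebesgue measure of $E$. Unless stated otherwise, constants may depend on $f$, $p$ and the block size $q$ below.

### 2.1. Chains and the hierarchical algorithm

Fix $q\ge2$. A *$q$-block* is a continuous piecewise affine function $\mathbb R\to\mathbb R$ with at most $q$ breakpoints. Any fixed (Leaky-)ReLU architecture with scalar input and output realizes only $q$-blocks, for some $q$. Conversely, the architecture $(1,3,1)$ realizes every $2$-block on any bounded interval. Our constructions use only $2$-blocks.

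Set $\mathcal C_0:=\{0\}$ and

$$\mathcal C_{n+1}:=\{F\circ g+r:\ F\in\mathcal C_n,\ g,r\text{ are $q$-blocks}\}.$$

These sets are nested and closed under scalar multiples. For a suitable $q$, the iterate $F_\ell$ of (1.1) therefore belongs to $\mathcal C_{\ell+1}$, even if the weights of all its blocks are retrained. Numbering the blocks from the input, every chain $F\in\mathcal C_n$ has the form

$$F=\sum_{j=1}^n r_j\circ T_{j-1},\qquad T_0:=\mathrm{id},\quad T_j:=g_j\circ T_{j-1}. \tag{2.1}$$

**Definition 2.1.** Let $\Lambda\ge1$. A chain $F\in\mathcal C_n$ is *$\Lambda$-conditioned* if it has a representation (2.1) with

$$n^{-\Lambda}\le|T_j'(x)|\le n^{\Lambda}\qquad(0\le j<n)$$

for all $x\in[0,1]$ outside a set of measure at most $1/n$.

This excludes strongly exploding or vanishing slopes on typical inputs. Like the stability notion of [7], it is motivated by finite precision, but it is a different condition.

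The exceptional class $\mathcal M$ consists of the polynomials of degree at most two and the functions $a\log|x-x_0|+bx+c$ with $x_0\notin[0,1]$.

### 2.2. Chain calculus

**Lemma 2.2.** *Let $T$ be continuous and piecewise affine on $[0,1]$, with $k$ breakpoints and no constant piece. Then $T$ is a composition of at most $2k+1$ two-blocks.*

*Proof.* Suppose that $T$ is not monotone. We write $T=g\circ\widetilde T$, where $\widetilde T$ has fewer turning points and no new breakpoints.

If $T$ has a global extremum $y$ at an interior point $x_1$, replace $T$ by $2y-T$ on $[x_1,1]$. The block $g$ is the corresponding fold at $y$.

Otherwise, we may assume $T(0)<T(x)<T(1)$ for $0<x<1$. Choose $x_1<x_2$ maximizing $d:=T(x_1)-T(x_2)>0$, and put $y:=T(x_1)$. Both points are interior. By maximality, $T\le y$ on $[0,x_2]$ and $T\ge y-d$ on $[x_1,1]$. Define $\widetilde T$ as $T$, $2y-T$ and $T+2d$ on the three intervals determined by $x_1,x_2$. These parts take values in $(-\infty,y]$, $[y,y+d]$ and $[y+d,\infty)$, respectively, so one two-block recovers $T$.

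After at most $k$ steps, the function is monotone. Each remaining breakpoint is removed by factoring out an invertible block with one breakpoint. What is left is affine. ∎

For $p<\infty$, it is convenient to allow jumps. A *word* is a piecewise affine, possibly discontinuous function on a compact interval. We ignore its values at finitely many points. A *copy* of a function $W$ is a function $W\circ A+\ell$ on an interval, where $\ell$ is affine and $A$ is a nonconstant affine map into the domain of $W$.

A *program* is a sequence of words $W_0=0,W_1,\dots,W_s$. For $i\ge1$, the domain of $W_i$ is divided into finitely many intervals, on each of which $W_i$ is a copy of an earlier word. The *cost* is the total number of these intervals.

**Lemma 2.3.** *Let a program of cost at most $n$ end in a word $W_s$ on $[0,1]$, and let $p<\infty$. Then $W_s$ is an $L^p$ limit of chains in $\mathcal C_n$. Outside sets of arbitrarily small measure, their slopes $T_j'$ are products of the slopes $A'$ along sequences of successive copies, computed with all domains rescaled to unit length.*

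*Proof.* Move the domain of $W_i$ to $[2(i-s),2(i-s)+1]$. List all intervals of the program from right to left. Let the $j$-th have left endpoint $b_j$ and affine maps $A_j,\ell_j$. Put

$$(g_j,r_j)(t):=\begin{cases}(t,0),&t<b_j,\\ (A_j(t),\ell_j(t)),&t\ge b_j.\end{cases}$$

A point of the $j$-th interval stays there until step $j$. It then moves into the domain of an earlier word, which is processed later. Hence (2.1) equals $W_s$, except at the finitely many inputs whose trajectories meet an endpoint.

Replace each jump by linear interpolation on $[b_j-\delta,b_j]$. Every other trajectory is unchanged, together with its slopes, once $\delta$ is small. The resulting chains are uniformly bounded for $\delta\le1$, so dominated convergence applies. Steps with $(g,r)=(\mathrm{id},0)$ increase the length to $n$ if necessary. ∎

## 3. Saturation in the uniform and energy norms

A continuous map that passes over an interval twice in the same direction must also pass over it backwards. Third differences detect this reversal. For an interval $J=[a,a+3d]$, write

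$$\Delta_JF:=F(a+3d)-3F(a+2d)+3F(a+d)-F(a).$$

Fix $\tau>0$. For continuous $F$ and $a\le b$, let $N^\pm(F;a,b)$ be the largest number of non-overlapping intervals $J\subset[a,b]$ with $\pm\Delta_JF\ge\tau$. These numbers are finite by uniform continuity. Set

$$\Phi(F;a,b):=N^+(F;a,b)-N^-(F;a,b),\qquad \Phi(F;b,a):=-\Phi(F;a,b).$$

**Lemma 3.1.** *Every $F\in\mathcal C_n$ satisfies $|\Phi(F;a,b)|\le4qn$ for all $a,b\in\mathbb R$.*

*Proof.* Splitting an interval at one point reduces each of $N^+$ and $N^-$ by $0$ or $1$ in total. Together with antisymmetry, this gives

$$|\Phi(F;a,c)-\Phi(F;a,b)-\Phi(F;b,c)|\le1 \tag{3.1}$$

for $a,b,c$ in any order.

Let $F=G\circ g+r$. Divide $[a,b]$ at the at most $2q$ breakpoints of $g$ and $r$. On each resulting interval $[x_i,x_{i+1}]$,

$$\Phi(F;x_i,x_{i+1})=\Phi(G;g(x_i),g(x_{i+1})).$$

Indeed, third differences annihilate affine functions and change sign under reflection. If $g$ is constant there, both sides vanish. Summing and applying (3.1) to both $F$ and $G$ yields

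$$|\Phi(F;a,b)-\Phi(G;g(a),g(b))|\le4q.$$

The claim follows by induction. ∎

**Theorem 3.2.** *Let $f\in C^3[0,1]$ with $f'''\not\equiv0$, and let $1\le p\le\infty$. Then*

$$\inf_{F\in\mathcal C_n}\|f-F\|_{L^\infty}\simeq n^{-3},\qquad \inf_{F\in\mathcal C_n}\|f'-F'\|_{L^p}\simeq n^{-2}.$$

*Proof.* *Lower bounds.* After a change of sign, $f'''\ge\mu>0$ on some interval $I=[a,b]$. Divide $I$ into $M:=8qn$ equal intervals, and put $2\tau:=\mu(|I|/(3M))^3$. Then $\Delta_Jf\ge2\tau$ on these intervals, and $\Delta_Jf\ge0$ for every $J\subset I$. Let $e:=f-F$.

If $\|e\|_{L^\infty}<\tau/8$, then $N^+(F;a,b)\ge M$ and $N^-(F;a,b)=0$. This contradicts Lemma 3.1.

For the derivative, note that $|\Delta_Je|\le2\int_J|e'|$. We have $|\Delta_Je|\ge\tau$ on every interval counted by $N^-$, and on every interval of the partition with $\Delta_JF<\tau$. Consequently,

$$4qn\ge\Phi(F;a,b)\ge M-4\|e'\|_{L^1}/\tau.$$

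Thus $\|e'\|_{L^1}\ge qn\tau\gtrsim n^{-2}$.

*Upper bounds.* Let $P$ be the continuous piecewise quadratic interpolant of $f$ on $N$ equal intervals. Its error is $O(N^{-3})$, and the error of its derivative is $O(N^{-2})$. In the local coordinate $u\in[0,1]$ of the $i$-th interval, $P$ is an affine function plus $c_iu(1-u)$, where $|c_i|\lesssim N^{-2}$. After an arbitrarily small perturbation, all $c_i$ are nonzero.

On that interval, put $v:=\min\{u,1-u\}$ and $T:=\operatorname{sgn}(c_i)|c_i|^{1/2}v$. Since $u(1-u)=v-v^2$, we obtain

$$P=S+\psi\circ T,\qquad\psi(t):=t-t|t|.$$

Here $S$ and $T$ are continuous and piecewise affine with at most $2N$ breakpoints. Moreover, $|T'|\lesssim1$, and $|T|\le1$ for large $N$.

Let $g$ be the odd two-block that equals $2\min\{t,1-t\}$ for $t\ge0$. On $[-1,1]$, Yarotsky's identity reads $\psi=\frac14\psi\circ g+\frac14g$. Iterating it gives $\psi_N\in\mathcal C_N$ with $\psi-\psi_N=4^{-N}\psi\circ g^{\circ N}$. This difference and its derivative are bounded by $2^{-N}$.

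By Lemma 2.2, $\psi_N\circ T$ is a chain of length $O(N)$. Adding $S$ takes $O(N)$ further steps with $g=\mathrm{id}$. Choosing $N\simeq n$ concludes the proof. ∎

## 4. Saturation for the least-squares loss

In $L^p$ with $p<\infty$, the backward passes can be hidden in a set of small measure, so Lemma 3.1 gives no obstruction. We use instead that a chain has to repeat its own pieces.

### 4.1. Smooth functions do not repeat

Where $f''\ne0$, define $\iota:=(f''')^2/(f'')^3$. This quantity is invariant under affine changes of the variable and under addition of affine functions.

**Lemma 4.1.** *Let $f\in C^4[0,1]\setminus\mathcal M$. There are $\eta>0$ and a compact interval $I$ with $0<\max_I|f''|\le2\min_I|f''|$ such that the following holds for every interval $J\subset I$ and every affine $\ell$.*

*(a) We have $|f-\ell|>\eta|J|^2$ on more than half of $J$.*

*(b) If $A\colon J\to I\setminus\operatorname{int}J$ is affine with $0<|A'|\le1$, then $|f-f\circ A-\ell|>2\eta|J|^4$ on more than half of $J$.*

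*Proof.* Suppose that $\iota$ is constant on each component of $\{f''\ne0\}$. The function $w:=|f''|^{-1/2}$ satisfies $4(w')^2=|\iota|$, so it is affine on each component. In particular, $f''$ cannot tend to zero at the end of a component. Hence either $f''\equiv0$, or $f''=\pm w^{-2}$ on $[0,1]$ with $w$ affine and positive. Both cases imply $f\in\mathcal M$.

Thus $|f''|,|\iota'|\ge c_0>0$ on some interval. We choose $I$ inside it, with constants below independent of $|I|$ and $\eta\le1$.

Suppose that a $C^3$ function $e$ satisfies $|e|\le\tau$ on at least half of $J$. This set contains four points at distance at least $|J|/20$ from each other and from $\partial J$. Divided differences give points $\zeta_2,\zeta_3$ in their convex hull with

$$|e^{(k)}(\zeta_k)|\le C\tau|J|^{-k},\qquad k=2,3. \tag{4.1}$$

Taking $e=f-\ell$ proves (a) for small $\eta$.

For (b), take $e=f-f\circ A-\ell$ and $\tau=2\eta|J|^4$. Since $e''''$ is uniformly bounded, (4.1) gives $|e'''|\le C|J|$ on $J$. At $\zeta:=\zeta_3$, we therefore have $|e''(\zeta)|\le C|J|^2$ and $|e'''(\zeta)|\le C\eta|J|$. Furthermore,

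$$\iota(A\zeta)=\frac{(f'''(\zeta)-e'''(\zeta))^2}{(f''(\zeta)-e''(\zeta))^3}.$$

Since $|A\zeta-\zeta|\ge|J|/20$, it follows for small $|I|$ that

$$c_0|J|/20\le|\iota(A\zeta)-\iota(\zeta)|\le C(\eta+|I|)|J|.$$

This is impossible if $\eta$ and $|I|$ are small enough. ∎

### 4.2. Counting cuts

Fix $f,I,\eta$ as in Lemma 4.1 and a chain $F\in\mathcal C_n$. Divide $I$ into $M$ *windows* of length $16h$. Until the end of Lemma 4.3, we assume

$$|E|\le|I|/8000,\qquad E:=\{x\in I:|f(x)-F(x)|>\eta(h/12)^4\}. \tag{4.2}$$

An interval $J\subset I$ is *clean* if $|J|\ge h/12$ and $|E\cap J|\le|J|/4$. Two intervals are *twins* if $F-F\circ A$ is affine for some affine bijection $A$ between them. Lemma 4.1, applied to the longer interval in the case of twins, gives:

> **(R)** $F$ is not affine on any clean interval, and two non-overlapping clean intervals are never twins.

By the Hardy–Littlewood inequality, the union of all intervals in which $E$ has density greater than $10^{-3}$ has measure at most $2000|E|\le|I|/4$. Call a window *good* if it is not contained in this union. At least $3M/4$ windows are good. Moreover:

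> **(C)** If an interval $C\subset I$ has length at least $h$ and meets a good window, then every interval $J\subset C$ with $|J|\ge|C|/12$ is clean.

Indeed, the union of $C$ and the window has length at most $17|C|$, and $17\cdot12\cdot10^{-3}<1/4$.

A *label* is a pair $(j,b)$, where $b$ is a breakpoint of $g_j$ or $r_j$. Adding dummy breakpoints, we may assume that there are $m=2qn$ labels. Number them $\alpha=1,\dots,m$ with $j$ nondecreasing, and write $b_\alpha:=b$ and $U_\alpha:=T_{j-1}$.

Starting from the single *cell* $I$, process the labels in order. Label $\alpha$ cuts every current cell $C$ with $b_\alpha\in\operatorname{int}U_\alpha(C)$ at the preimage of $b_\alpha$. By induction, $U_\alpha$ and the first $j-1$ terms of (2.1) are affine on each cell when $\alpha$ is processed. The remaining terms are a function of $U_\alpha$. This proves:

> **(T)** Two intervals are twins if each lies in a cell after label $\alpha$ and they have the same nondegenerate image under $U_\alpha$.

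After the last label, $F$ is affine on every cell.

**Lemma 4.2.** *After any label $\gamma$, at most $4(m+1)$ cells have length at least $h$ and meet a good window.*

*Proof.* All cut points created by one label $\alpha\le\gamma$ have the same image under $U_\gamma$. The images of all cell endpoints thus form a set $V$ of at most $m+2$ points.

Let $C$ be a cell as in the statement. By (R) and (C), $F$ is not affine on $C$, so $Y:=U_\gamma(C)$ is nondegenerate. Consider the two dyadic systems

$$\{2^{-k}([0,1)+i+(-1)^kt):i,k\in\mathbb Z\},\qquad t\in\{0,1/3\}.$$

At level $k$, their endpoints are at least $2^{-k}/3$ apart. In one of the systems, the smallest interval $Z\supset Y$ therefore has $|Z|\le6|Y|$. Both halves of $Z$ meet $V$, and each system has at most $m+1$ intervals with this property.

The interval $Y$ contains one of the two intervals of length $|Z|/12$ adjacent to the midpoint of $Z$. Assign it to $C$. Its preimage in $C$ is clean by (C). By (R) and (T), different cells receive different intervals, and there are at most $4(m+1)$ choices. ∎

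In each good window we now follow a shrinking interval $K$, initially the whole window. Whenever a label cuts the interior of $K$, keep the longer part and discard the other. Stop as soon as $|K|<2h$. We always have $|K|\ge h$, and the process does stop, by (R) and (C).

If label $\alpha$ cuts $K$, then $U_\alpha$ maps the retained part to one side of $b_\alpha$. The *colour* of this cut consists of $\alpha$ and that side. Its *slope* is $|U_\alpha'|$ on $K$.

Consider cuts of the same colour in different windows, with slopes $s\le s'$. By (T), the retained intervals of lengths $h$ and $hs/s'$ adjacent to the two cuts are twins. Hence (R) and (C) imply

$$s/s'<1/2. \tag{4.3}$$

One label can thus serve many windows, but only at different scales. The next lemma limits this sharing.

**Lemma 4.3.** *Assumption (4.2) implies $M\le192\,m^{3/2}$.*

*Proof.* Call a discarded piece *regular* if it contains no endpoint of its window. In each good window, $\log|K|$ decreases by more than $\log8$. At most two pieces are not regular, and together they account for at most $\log4$. A regular piece $P$ accounts for at most $|P|/h$. The regular pieces of the window therefore have total length greater than $h/2$.

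The endpoints of a regular piece $P$ are created by labels $\alpha<\beta$. The image $U_\alpha(P)$ is determined by $\beta$ and the colour of the earlier cut. To see this, write $U_\beta=\Gamma\circ U_\alpha$, where $\Gamma$ is the composition of the intervening blocks. Any two such images are nested intervals with endpoint $b_\alpha$. The map $\Gamma$ is injective on the larger one and sends both far endpoints to $b_\beta$. So the images coincide.

By (4.3), pieces with the same colour and the same $\beta$ have geometrically decreasing lengths. Each has length at most $8h$, so their total length is at most $16h$.

Let $d:=\lceil\sqrt m\rceil$. The regular pieces with $\beta-\alpha\le d$ have total length at most $32hmd$. At most $64md$ good windows have only such regular pieces.

Every other good window has a regular piece with $\alpha\le\gamma<\beta$ for some multiple $\gamma$ of $d$. After label $\gamma$, the cell containing $K$ has length at least $h$ and an endpoint in the interior of this window. By Lemma 4.2, this happens in at most $8(m+1)$ good windows for each $\gamma$. Therefore

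$$\tfrac34M\le64md+8(m+1)m/d\le144\,m^{3/2}.\qquad∎$$

**Theorem 4.4.** *Let $f\in C^4[0,1]\setminus\mathcal M$. There is $c>0$ such that every $F\in\mathcal C_n$, $n\ge1$, satisfies*

$$\big|\{x\in[0,1]:|f(x)-F(x)|>cn^{-6}\}\big|\ge c. \tag{4.4}$$

*In particular, $\|f-F\|_{L^p}\gtrsim n^{-6}$ for all $p\ge1$. If $F$ is $\Lambda$-conditioned, then*

$$\|f-F\|_{L^p}\ge c(\Lambda n)^{-4}. \tag{4.5}$$

*Proof.* For $M=\lceil200\,m^{3/2}\rceil$, Lemma 4.3 shows that (4.2) fails. Since $h\simeq n^{-3/2}$, this proves (4.4). It also proves (4.5) for bounded $n$.

Now let $n$ be large and $M=\lceil25q\Lambda n\rceil$. Suppose that $\|f-F\|_{L^1}\le\varepsilon h^4$ for a small constant $\varepsilon$. By Markov's inequality, (4.2) holds, and at most $M/8$ windows $Q$ have $\int_Q|f-F|>h^5$. At most $M/8$ windows lie, up to a null set, in the exceptional set of Definition 2.1. After removing both kinds, at least $M/2$ good windows remain. The first cut in each has slope in $[n^{-\Lambda},n^\Lambda]$.

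Suppose that two of these first cuts have the same colour and slope ratio $\lambda\le1$. Then $\lambda<1/2$ by (4.3). The corresponding twins are an interval $J$ of length $h$ and its image under an affine map $A$ with $|A'|=\lambda$. Put $\ell:=F-F\circ A$ and $e:=f-f\circ A-\ell$ on $J$. Then $|e''|\ge\frac12\min_I|f''|$, so (4.1) gives

$$h^3\lesssim\int_J|e|\le h^5(1+1/\lambda).$$

Thus $\lambda\lesssim h^2$, and $\lambda\le1/n$ for large $n$. Each of the $2m$ colours therefore occurs at most $2\Lambda+1$ times. It follows that $M\le4m(2\Lambda+1)\le24q\Lambda n$, a contradiction. ∎

### 4.3. The training loss

**Corollary 4.5.** *Let $f\in C^4[0,1]\setminus\mathcal M$, and let $x_1,\dots,x_N$ be independent and uniformly distributed in $[0,1]$. There are $c,C>0$ such that, for $N\ge Cn^2$ and with probability at least $1-e^{-cN}$,*

$$\inf_{F\in\mathcal C_n}\frac1N\sum_{i=1}^N|f(x_i)-F(x_i)|^2\ge cn^{-12}.$$

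*Proof.* A class of sets with $k$ real parameters, whose membership test takes $t$ arithmetic operations and comparisons, has VC dimension $O(kt)$ [8]. The sets $\{(x,y):|y-F(x)|>\tau\}$ with $F\in\mathcal C_n$ therefore have VC dimension $O(n^2)$. By the Vapnik–Chervonenkis inequality [16], their empirical frequencies at the points $(x_i,f(x_i))$ are uniformly within any fixed tolerance of their probabilities, with the stated sample size and confidence. Apply (4.4), with half its constant as the tolerance. ∎

## 5. Optimality and the role of conditioning

### 5.1. Well-conditioned chains

Let $L_\sigma$ be defined by $L_\sigma''(t)=(1+\sigma t)^{-2}$ and $L_\sigma(0)=L_\sigma'(0)=0$. Differentiating twice shows that

$$L_\sigma\big(t_0+(1+\sigma t_0)t\big)-L_\sigma(t)\quad\text{is affine in }t. \tag{5.1}$$

If $|\sigma|\tau\le1/4$, then on each half of $[0,\tau]$ the function $L_\sigma$ is a copy of $L_\sigma|_{[0,2\tau/3]}$. With domains rescaled to unit length, both copies have slope in $[1,2]$. If also $|\sigma'|\tau\le1/4$, then integration gives

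$$|L_\sigma|\le\tau^2,\qquad|L_\sigma-L_{\sigma'}|\le|\sigma-\sigma'|\tau^3\qquad\text{on }[0,\tau]. \tag{5.2}$$

**Theorem 5.1.** *Let $1\le p<\infty$.*

*(a) If $f\in\mathcal M$, then $\inf_{F\in\mathcal C_n}\|f-F\|_{L^p}\lesssim(2/3)^n$.*

*(b) If $f\in C^4[0,1]$ and $f''$ has only simple zeros or none, then there are $3$-conditioned chains $F_n\in\mathcal C_n$ with $\|f-F_n\|_{L^p}\lesssim n^{-4}$.*

*Proof.* First let $f''>0$ and $w:=(f'')^{-1/2}$. Divide $[0,1]$ into $N$ equal intervals with left endpoints $x_i$. On the $i$-th interval, the function $L_{w'(x_i)}((x-x_i)/w(x_i))$ has second derivative

$$\big(w(x_i)+w'(x_i)(x-x_i)\big)^{-2}=f''(x)+O(N^{-2}).$$

It therefore equals $f$ up to an affine function and an error $O(N^{-4})$. Put

$$B:=\|w'\|_{L^\infty},\qquad\tau_j:=\frac{(2/3)^j}{N\min w},\qquad\Sigma_j:=\frac{2^j}{N}\mathbb Z\cap[-B,B].$$

We take $N\ge N_0$, where $N_0$ ensures $B\tau_0\le1/4$. Let $s$ be the first index with $\tau_s\le N^{-2}$.

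For $\sigma\in\Sigma_j$, we define words $W_{j,\sigma}$ on $[0,\tau_j]$, starting with $W_{s,\sigma}=0$. For $j<s$, use (5.1) to write $L_\sigma$ as two copies of $L_\sigma|_{[0,\tau_{j+1}]}$. In both copies, substitute $W_{j+1,\sigma'}$, where $\sigma'\in\Sigma_{j+1}$ is obtained by rounding $\sigma$ towards zero. By (5.2),

$$\sup|L_\sigma-W_{0,\sigma}|\le\tau_s^2+\sum_{j=1}^s2^j\tau_j^3/N\lesssim N^{-4}.$$

Rounding $w'(x_i)$ to $\Sigma_0$ causes an error of the same order. Hence $N$ copies of the words $W_{0,\sigma}$ approximate $f$ uniformly within $O(N^{-4})$. The cost is at most $N+2\sum_{j<s}\#\Sigma_j\lesssim N$. The slope products in Lemma 2.3 lie between a positive constant and $CN2^s\lesssim N^{11/4}$. All constants depend only on bounds for $\|f''\|_{C^2}$ and $1/\min f''$. The case $f''<0$ follows by a change of sign.

Near a simple zero of $f''$, use intervals whose length and distance to the zero are comparable to $2^{-k}$. After rescaling such an interval to $[0,1]$ and multiplying $f$ by $\pm8^k$, the preceding bounds hold uniformly in $k$. Apply the construction with $N_k:=N_0+\lceil2^{-3k/4}N\rceil$. Its error is $O(8^{-k}N_k^{-4})=O(N^{-4})$.

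Stop when $8^{-k}\le N^{-4}$, and use an affine function on the remaining interval. The total cost is still $O(N)$, and the slope products are at most $C2^kN_k^{11/4}\lesssim N^{11/4}$. Lemma 2.3 with $N\simeq n$ proves (b) for large $n$. For bounded $n$, use $g_j=\mathrm{id}$ and $r_j=0$.

In (a), we may assume $f''>0$. Then $w'$ is constant and the initial approximation is exact. Fix $N=N_0$, omit all rounding, and let $s$ grow. One word per level suffices, so the cost is $N_0+2s$ and the uniform error is $O((4/9)^s)$. Lemma 2.3 concludes the proof. ∎

### 5.2. Ill-conditioned chains converge faster

The sharing permitted by (4.3) can actually be exploited. We first show that a word can be reproduced cheaply at many scales and with many affine corrections.

**Lemma 5.2.** *Let $N\ge2$ be a power of two and $0<\rho\le N^{-9}$. There are $\kappa,C_\rho>0$, depending only on $N$ and $\rho$, with the following property. Any program containing a word $W$ on $[-1,1]$ can be extended, at cost $O(\log N)$ independent of $\rho$, by a word $W^\sharp$ on $[0,1]$ with $\sup|W^\sharp|\le\sup|W|+C_\rho$.*

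*For every $k\in\{1,\dots,N\}$, every $\lambda\in[1/N,N]$ and every affine $\ell$ with coefficients bounded by $N$, there are $a$, $\tilde\lambda$ and an affine $\tilde\ell$ such that*

$$W^\sharp(a+\kappa\tilde\lambda u)=W(\rho^ku)+\tilde\ell(u)\qquad(|u|\le\rho^{-k}).$$

*Here $|\tilde\lambda/\lambda-1|\le1/N$, and the coefficients of $\tilde\ell-\ell$ are bounded by $1/N$.*

*Proof.* Choose $s=O(\log N)$ such that $\mu:=N^{9/2^s}\le1+N^{-3}$. Let $\mathbb F$ be the set of subset products of

$$\mu,\mu^2,\mu^4,\dots,\mu^{2^{s-1}},\ \rho^{-1},\rho^{-2},\rho^{-4},\dots,\rho^{-N}.$$

Each listed number is at least $\mu$ times the product of its predecessors.

Given a word $V$, compress it into a small neighbourhood of $1$. For each listed number in turn, adjoin the corresponding dilate of the current word and fill the gap with zero. The parts do not overlap. Finally, add a linear function with any slope $c$. For all sufficiently small $\eta$, this produces at cost $O(\log N)$ a word $\widehat V$ with

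$$\widehat V(\nu(1+\eta v))=V(v)+c\nu(1+\eta v)\qquad(\nu\in\mathbb F). \tag{5.3}$$

Apply (5.3) three times, starting with $W$ and using parameters $\eta_1,\eta_2,\eta_3$. Take $c=\pm N^{-2}/\eta_1$ the first time, its negative the second time, and zero the third time.

In the first two applications, follow the copy with $\nu=\rho^{-k}\mu^j$. The large constants $c\nu$ cancel. With $v=\rho^ku$, the function added to $W(\rho^ku)$ is $\pm N^{-2}\mu^ju$ plus an affine remainder. For small $\eta_2$, the remainder has coefficients bounded by $N^{-2}$. A suitable sign and a suitable $\mu^j\le N^3$ thus give the slope of $\ell$ within $2N^{-2}$.

In the third application, follow $\nu=\rho^{k-N}\mu^{j'}$. The position of the copy is then an affine function of $u$ with slope $\eta_1\eta_2\eta_3\rho^{-N}\mu^{2j+j'}$. We can choose $j'$ such that $\mu^{2j+j'}$ is within a factor $\mu$ of $N^7\lambda$.

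Place the words for the two signs side by side. Then repeatedly adjoin a translate of the current word with a constant added. After $O(\log N)$ steps, all constants in $N^{-2}\mathbb Z\cap[-N,N]$ are available. Rescaling the domain to $[0,1]$ gives $W^\sharp$ and determines $\kappa$. None of these choices depends on $W$. ∎

**Theorem 5.3.** *Let $f\in C^3[0,1]$ be such that $f''$ has no zeros, and let $1\le p<\infty$. Then, for $n\ge2$,*

$$\inf_{F\in\mathcal C_n}\|f-F\|_{L^p}\lesssim(n/\log n)^{-9/2}.$$

*Proof.* Assume $f''>0$, extend $f$ slightly to the left of $0$, and put $w:=(f'')^{-1/2}$. Let $D$ be a large power of two, $h:=D^{-3}$ and $N:=h^{-3}$. The proof of Theorem 5.1(a) gives, at cost $O(\log D)$, a word $P$ with $|P(u)-h^2u^2/2|\le h^3$ on $[-1,0]$.

Divide $[0,1]$ into $D^2$ equal intervals. From each right endpoint $z$, we grow to the left an approximation $G$ of $f$ on an interval $[\xi,z]$. We call it a *strand*. Each round lengthens every strand by an amount comparable to $h$, so $O(D)$ rounds suffice.

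At the start of a round, we have a number $\rho\le\min\{N^{-9},h^{3p}\}$ and words $V_1,\dots,V_D$ on $[0,1]$. The strands are indexed by $(i,k)\in\{1,\dots,D\}^2$, and strand $(i,k)$ is stored in $V_i$ at scale $\rho^k$. Precisely, it comes with affine functions $X$ and $\ell$ such that

$$G(X(u))=V_i(\rho^ku)+\ell(u)\qquad\text{whenever }X(u)\in[\xi,z], \tag{5.4}$$

and

$$X(0)=\xi,\quad X'=hw(\xi)(1+O(h^3)),\quad \ell^{(j)}(0)=(f\circ X)^{(j)}(0)+O(h^3)\ \ (j=0,1). \tag{5.5}$$

The range of $u$ in (5.4) has length $O(D)$, which is less than $1/\rho$. Initially, $\xi=z$ and $V_i=0$.

*Step 1: lengthening all strands.* For a small $\theta>0$, define words $W_i$ on $[-1,1]$ in the order $i=D,\dots,1$. Let $P_D:=P$. For $i<D$, let $P_i$ equal $P$ except that

$$P_i(-1+\theta t):=W_{i+1}^\sharp(t)\qquad(0\le t\le1), \tag{5.6}$$

with $W_{i+1}^\sharp$ from Lemma 5.2. Put $W_i:=V_i$ on $[0,1]$,

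$$W_i(\rho^ku):=P_i(u)\qquad(-1\le u\le-\rho,\ 1\le k\le D),$$

and $W_i:=0$ elsewhere. By adjoining dilates with factors $\rho,\rho^2,\rho^4,\dots$, each pair $W_i,W_i^\sharp$ costs $O(\log D)$.

The suprema of these words have a bound independent of $\theta$. We can therefore choose $\theta\le\min\{N^{-9},h^{3p}\}$ so small that $\|P_i-P\|_{L^p(-1,0)}\le h^3$ for all $i$.

Extend each strand by (5.4), with $W_i$ in place of $V_i$ and $-1\le u\le0$. On this range, (5.5) and Taylor's formula give

$$f(X(u))-\ell(u)=h^2u^2/2+O(h^3).$$

The smaller copies of $P_i$ in $[-\rho,0]$ contribute $O(\rho^{1/p})$ to the $L^p$ norm. Hence

$$\|(f-G)\circ X\|_{L^p(-1,0)}\lesssim h^3. \tag{5.7}$$

*Step 2: aligning the new left ends.* Fix $k$. By Lemma 5.2, $W_1^\sharp$ contains copies of $W_1(\rho^k\,\cdot)$. By (5.6), each of them contains $W_2^\sharp$ at the left end of strand $(1,k)$, and so on. We thus obtain increasing affine maps $A_i$ and affine functions $\ell_i$ with

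$$W_1^\sharp(A_i(u))=W_i(\rho^ku)+\ell_i(u)\qquad(|u|\le\rho^{-k},\ 1\le i\le D).$$

If $a,\tilde\lambda,\tilde\ell$ describe the copy selected in $W_{i+1}^\sharp$, then

$$A_{i+1}=A_i\circ Y,\qquad\ell_{i+1}=\tilde\ell+\ell_i\circ Y,\qquad Y(u):=-1+\theta(a+\kappa\tilde\lambda u).$$

Put $\rho':=\theta\kappa\le\theta$ and write $A_i'=\kappa(\rho')^{i-1}\Pi_i$. If $\ell_i$ has bounded coefficients, those of $\ell_i\circ Y-\ell_i(-1)$ are $O(\theta)$. By Lemma 5.2, we may therefore prescribe successively each $\Pi_i\simeq1$ and each $\ell_i$ with bounded coefficients, up to errors $O(h^3)$. These errors do not accumulate, because every choice corrects the preceding ones.

Let $X,\ell$ belong to strand $(i,k)$. We prescribe $\Pi_i=X'/(hw(X(-1)))$. We prescribe $\ell_i$ such that $\ell-\ell_i$ is the tangent to $f\circ X$ at $-1$.

The copies are nested, so $b:=A_D(-1)$ satisfies $b=A_i(u_i)$ with $u_i\in[-1,-1+\theta]$ for every $i$. At cost two, define

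$$V_k^{\rm new}(t):=W_1^\sharp(b+t/\theta)\qquad(0\le t\le1),$$

with value zero where the right-hand side is undefined. Discard the part of strand $(i,k)$ to the left of $X(u_i)$, give the strand the new index $(k,i)$, and set

$$X^{\rm new}(u):=X(u_i+u/\Pi_i),\qquad\ell^{\rm new}(u):=(\ell-\ell_i)(u_i+u/\Pi_i).$$

Since $b+(\rho')^iu/\theta=A_i(u_i+u/\Pi_i)$, identity (5.4) holds with $\rho'$ in place of $\rho$. The prescribed values and $\theta\le h^3$ give (5.5), with constants independent of the round.

*Step 3: assembling the strands.* Each round costs $O(D\log D)$. After $O(D)$ rounds, every strand covers its interval. By (5.4), one word consisting of $D^2$ copies joins them. It contains $O(D^3)$ pieces of length $O(h)$, each satisfying (5.7). Its $L^p$ error is therefore $O(h^3)=O(D^{-9})$, and the total cost is $O(D^2\log D)$. Lemma 2.3 with $D\simeq(n/\log n)^{1/2}$ concludes the proof. ∎

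**Remark 5.4.** For $f(x)=e^x$, the approximation order of chains is exactly $3$ in $L^\infty$. In $L^2$, it is exactly $4$ for $\Lambda$-conditioned chains with any fixed $\Lambda\ge3$, and it lies between $9/2$ and $6$ for general chains. We do not know the last exponent. The lower bounds concern a single chain. They do not apply to the combination of several chains used for $x^3-x^2$ in [7], and they show that some such departure from (1.1) is necessary for exponential convergence.
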